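# Closing the Circle: Conformal Inference for Every Score With Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Wüthrich and Zhu (2018) calibrate a forecast by rotating the time series. Under serial dependence, their guarantee requires an assumption on the conformity score. We ask what remains without that assumption, and whether the loss can be repaired. For strongly mixing data, we show that the worst-case coverage converges to the Neyman–Pearson trade-off function between the joint law of past and future and their product law. The loss can be removed by dropping a data-dependent number of the oldest observations. Our rule does not use the law of the data and is exact under exchangeability. For a stationary ergodic process, it is asymptotically exact uniformly over all scores, however slowly the trimming budget grows, if and only if the joint law is absolutely continuous with respect to the product law. Otherwise no trimming rule has this property. For large panels of independent Markov chains, the logarithm of the necessary budget is, to first order, the mutual information between past and future.

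## 1 Introduction

Let $Z_t=(X_t,Y_t)$, $1\le t\le T=T_0+T_1$, be a time series in a Euclidean space $\mathcal Z$. The last $T_1$ responses are unobserved, and a prediction set for them is required. For exchangeable data, conformal inference supplies one whatever the learning algorithm does (Vovk et al., 2005). For dependent data, Chernozhukov, Wüthrich and Zhu (2018), henceforth CWZ, compare the score of the series with the scores of its cyclic shifts. Their guarantee then requires the score to be close to a well-behaved oracle score.

Cyclic shifts place the series on a circle with one artificial junction, from $Z_T$ back to $Z_1$. We call this junction the *seam*. This paper asks: **how much coverage can the seam cost, and can the circle be closed so that no score detects it?**

We determine the cost exactly. It is positive for every strongly mixing process that is not i.i.d., and it does not depend on the block length. We then close the circle by starting the series at a time whose recent history resembles that at time $T$. The learner receives an unbroken record of almost all the data. It may be inconsistent, unstable, sensitive to order, and have unlimited memory. We characterize the processes for which this works and bound the number of observations it costs.

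The closest guarantees all restrict the learner. Oliveira et al. (2024), Barber and Pananjady (2025) and Zhai et al. (2026) treat pretrained scores or sample splitting. The bound of Barber and Pananjady is sharp under $\beta$-mixing and requires the memory of the score to be $o(T)$. Jiang et al. (2026) avoid splitting by assuming a stable learner. Their analysis compares the data with a longer, cyclically exchangeable sequence, whereas we extract an approximately cyclic sequence from the data. Our interchange of two segments is related to the switch coefficients of Barber and Pananjady, and our coefficient $\gamma$ to the conditional mixing coefficient of Jiang et al. For finite-state models, Nettasinghe et al. (2023) permute excursions of a chain, and Walter et al. (2015) analyze cyclic shift tests. One can also delete a gap after every block, as in Yu (1994), but this leaves holes in the record and only one calibration score per block.

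Matching the ends of a series is a known heuristic for surrogate data (Schreiber and Schmitz, 2000). Related ideas underlie the matched-block bootstrap (Carlstein et al., 1998) and forecasting by recurrence (Morvai et al., 1996). What is new here is a rule that is valid for all scores, together with the converse results.

Section 2 describes the method, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2 Conformal Inference on a Trimmed Series

### 2.1 Conformal Inference by Rotations

Write $Z_{a:b}=(Z_a,\dots,Z_b)$. A *score* $S$ is any measurable real function of finite strings over $\mathcal Z$. For $w=(w_1,\dots,w_L)$ and $0\le i<L$, let $\pi_iw=(w_{i+1},\dots,w_L,w_1,\dots,w_i)$. With an independent $\theta\sim\mathrm{Unif}(0,1)$, put

$$
p(w)=\frac{\#\{i:S(\pi_iw)>S(w)\}+\theta\,\#\{i:S(\pi_iw)=S(w)\}}{L}.\tag{1}
$$

Then $p(Z_{1:T})$ is the overlapping-block $p$-value of CWZ with ties broken at random. Their non-overlapping scheme uses only the $K=T/b$ rotations by multiples of a block length $b$. We break ties at random throughout. Setting $\theta=1$ enlarges the prediction set and so preserves all lower bounds on coverage.

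A *trimming rule with budget $N$* is a possibly randomized function $s\in\{0,\dots,N\}$ of $Z_{1:T}$, which does not use $\theta$. Its $p$-value is

$$\hat p=p(Z_{s+1:T}).$$

For a candidate value $y$ of the unobserved responses, compute both $s$ and $\hat p(y)$ from the series completed by $y$. The prediction set is $\mathcal C_{1-\alpha}=\{y:\hat p(y)>\alpha\}$, and its coverage is $P(\hat p>\alpha)$.

### 2.2 Designing the Trimming Rule

Fix a measurable map $\kappa:\mathcal Z^k\to\mathcal A$ into a finite set, and call $C_t=\kappa(Z_{t-k+1:t})$ the *context* at time $t$. Choose integers with

$$k\le M,\qquad 6M\le N,\qquad 3N\le T.$$

Put $H=N-3M$ and $I=\{3M+1,\dots,N-M\}$. Let $n(t,c)$ be the number of occurrences of $c$ among $C_{t-M+1},\dots,C_t$.

> **Algorithm 1: End-matched conformal inference**
>
> For each candidate $y$, using the same auxiliary random numbers:
>
> 1. Draw $U$ uniformly from the $H$ integers $2M+1,\dots,N-M$.
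> 2. Draw $R$ uniformly from $\{1,\dots,n(U,C_T)\}$. Let $U+D$ be the time of the $R$-th occurrence of $C_T$ among $C_{U+1},\dots,C_{U+M}$. If $n(U,C_T)=0$ or there is no such occurrence, set $D=M$.
> 3. Set $s=U+D$ if $U+D\in I$, and $s=N$ otherwise.
> 4. Compute $\hat p(y)=p(Z_{s+1:T})$.
>
> Return $\{y:\hat p(y)>\alpha\}$.

Step 2 selects a nearly uniform match without inspecting the search window beyond the selected time. This property, with the random start in Step 1, gives exactness under exchangeability.

For asymptotic statements we use a *default tuning*. Let $\kappa_k$ quantize every coordinate of the last $k$ observations at the points $i2^{-k}$, $|i|\le k2^k$, and let $\mathcal A_k$ be its range. Given a budget $N_T\to\infty$, take

$$N=\min(N_T,\lfloor\sqrt T\rfloor),\qquad M=\lfloor\sqrt N\rfloor,$$

and the largest $k$ with $k|\mathcal A_k|\le\sqrt M$. These choices are admissible for all large $T$.

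### 2.3 Examples

#### 2.3.1 A Score That Detects the Seam

Let $Y_t$ be a stationary Gaussian AR(1) process with coefficient $\rho$. Forecast the last value by the oldest one, so that $S(w)=|w_L-w_1|$. Without trimming, the observed score compares two nearly independent values, while every other rotation compares two neighbours. Coverage therefore tends to

$$2\Phi\big(\Phi^{-1}(1-\alpha/2)\sqrt{1-\rho}\big)-1.$$

At nominal level $0.9$, this is about $0.76$ for $\rho=0.5$ and $0.40$ for $\rho=0.9$. By Theorem 3, Algorithm 1 restores the limit $0.9$. It does the same for the forecast error of any sequence model trained on the retained record.

#### 2.3.2 Scores With Short Memory

Suppose $S$ is a fixed function of the last $m\le T-N$ entries. The trimmed and untrimmed series then share $T-s-m+1$ rotation scores, including the observed one. Their $p$-values differ by at most $(N+m)/T$ for every $y$. Thus trimming changes little for such scores.

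### 2.4 Computational Aspects

Finding $s$ takes $O(M)$ evaluations of $\kappa$ per candidate. The remaining work is that of the CWZ method on a shorter series. Lagged features should be formed inside the score, after rotation. Storing them in $Z_t$ creates deterministic relations between neighbours, which expose the seam.

## 3 Theory: Validity Without Conditions on the Score

### 3.1 Exact Validity

Although $s$ depends on the responses being predicted, the classical guarantee is preserved.

**Theorem 1 (Exact Validity).** *If $Z_{1:T}$ is exchangeable, Algorithm 1 satisfies $P(\hat p\le\alpha)=\alpha$ for every score and every $\alpha\in(0,1)$.*

### 3.2 Approximate Validity

From now on $(Z_t)_{t\in\mathbb Z}$ is stationary, and $\|\cdot\|$ is total variation distance, normalized as a supremum over events. We use four laws on pairs consisting of a past and a future:

- $\mathsf P$ is the law of $(Z_{\le0},Z_{>0})$.
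- $\mathsf Q$ is the product of its two marginals.
- $\mathsf P_t$ is the law of $(Z_{\le0},Z_{>t})$.
- $\mathsf P^\kappa$ is obtained by drawing the past and then drawing the future from its conditional law given $C_0$ alone.

With $P_c=P(C_0=c)$, define

$$
\gamma=\|\mathsf P-\mathsf P^\kappa\|,\qquad
\eta=E\sum_{c\in\mathcal A}\Big|\frac{n(0,c)}M-P_c\Big|,\qquad
\bar\beta(h)=\Big\|\frac1h\sum_{t=0}^{h-1}\mathsf P_t-\mathsf Q\Big\|.
$$

The coefficient $\gamma$ measures what the context omits, and $\eta$ is an ergodicity coefficient for the contexts. The coefficient $\bar\beta(h)$ is at most the average of the first $h$ $\beta$-mixing coefficients. It can also tend to zero for periodic processes.

**Theorem 2 (Approximate Validity for Every Score).** *For every stationary process, every score and every $\alpha\in(0,1)$, Algorithm 1 satisfies*

$$
|P(\hat p\le\alpha)-\alpha|\le 2\gamma+4\eta+\bar\beta(H)+\frac{4M}N+\frac{3N}T .
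$$

The bound involves neither the score nor the horizon $T_1$. For a finite irreducible Markov chain with $C_t=Z_t$, we have $\gamma=0$, $\eta=O(M^{-1/2})$ and $\bar\beta(H)=O(1/H)$. Taking $M\asymp N^{2/3}$ gives error $O(N^{-1/3}+N/T)$.

### 3.3 The Processes Whose Circle Can Be Closed

The decisive condition is

$$\mathsf P\ll\mathsf Q.\tag{AC}$$

**Lemma 1 (Vanishing of the Error Terms).**

1. *For every $h\ge1$, $\ \eta\le2\bar\beta(h)+3\sqrt{|\mathcal A|(h+k)/M}$.*
2. *If $Z$ is ergodic and satisfies (AC), then $\bar\beta(h)\to0$, and $\gamma\to0$ along the maps $\kappa_k$.*
3. *If $Z_t$ takes countably many values and $\bar\beta(h)\to0$, then (AC) holds.*

Links of this kind between absolute continuity and mixing are classical (see Berbee, 1979). We include direct proofs.

**Theorem 3 (Characterization).** *Let $Z$ be stationary and ergodic, and fix $\alpha\in(0,1)$. The following are equivalent.*

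1. *Condition (AC) holds.*
2. *For every budget sequence $N_T\to\infty$, Algorithm 1 with the default tuning satisfies*
$$\sup_S\sup_{a\in(0,1)}|P(\hat p\le a)-a|\to0 .$$
3. *For every $N_T\to\infty$ and every sequence of scores, there are trimming rules with budgets $N_T$ such that $\liminf_TP(\hat p>\alpha)\ge1-\alpha$. These rules may depend on the scores and on the law of $Z$.*

Thus one rule works whenever rules tailored to the law and the score do.

By Lemma 1, (AC) holds for every $\beta$-mixing process on a countable alphabet. It holds whenever past and future have finite mutual information. It also holds for Markov processes of any finite order $k$ with transition densities, where $d\mathsf P/d\mathsf Q$ is the ratio of the conditional and marginal densities of $Z_{1:k}$. This includes stationary linear and nonlinear autoregressions with i.i.d. additive innovations having a density. The condition is preserved by maps applied to each $Z_t$ and by independent products. It therefore covers regressions with i.i.d. features and independent autoregressive errors of this kind.

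The condition fails for $Y_t=\xi_t+\xi_{t-1}$ with i.i.d. Gaussian $\xi_t$. Cesàro means of alternating sums recover $\xi_0$ from the past and also from the future, so $\mathsf P$ and $\mathsf Q$ are mutually singular.

### 3.4 The Cost of the Seam and the Price of Closing It

Write $\mathsf Pg=\int g\,d\mathsf P$. In the terminology of Dong et al. (2022), the trade-off function of $\mathsf P$ against $\mathsf Q$ is

$$f(\alpha)=\inf\{\mathsf Q(1-\psi):\ 0\le\psi\le1,\ \mathsf P\psi\le\alpha\}.$$

**Theorem 4 (Worst-Case Coverage).** *Let $Z$ be stationary and strongly mixing, and let $\alpha\in(0,1)$.*

1. *For the untrimmed overlapping scheme, and for every non-overlapping scheme with $K\to\infty$,*
$$\lim_{T\to\infty}\inf_SP(\hat p>\alpha)=f(\alpha).$$
2. *For every fixed $N$, with the supremum taken over trimming rules with budget $N$,*
$$\limsup_{T\to\infty}\ \inf_S\ \sup_{\text{rules}}P(\hat p>\alpha)\le(N+1)f(\alpha).$$

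The function $f$ is convex and at most $1-\alpha$. Equality at one interior point forces $\mathsf P=\mathsf Q$, that is, i.i.d. data. For the moving average above, which is 1-dependent, the worst-case coverage tends to zero.

*Remark.* Another fixed group does not remove the problem. Let $P^\pi$ be the law of the permuted data and $\bar P$ its average over the group. The score $\mathbf 1_A$ gives $E\hat p=\frac12(1+\bar P(A)-P(A))$. Integrating over $\alpha$ and using the invariance of $\bar P$,

$$\sup_{S,\alpha}\{P(\hat p\le\alpha)-\alpha\}\ge\tfrac12\|P-\bar P\|\ge\tfrac14\max_\pi\|P-P^\pi\| .$$

Only the identity and time reversal preserve all adjacent pairs. For a Gaussian AR(1) process with $\rho\neq0$, the right side is therefore bounded away from zero over all $T$ and all groups with more than two elements.

Part 2 of Theorem 4 shows that validity requires $N+1\ge(1-\alpha)/f(\alpha)$. The next result shows that this has the right exponential order.

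**Theorem 5 (The Price Is the Past–Future Information).** *Let $Z$ be a stationary Markov chain with transition density $\ell(x,y)$ relative to its stationary law. Suppose $\tau=1+2\sum_{t\ge1}\rho^*_t<\infty$, where $\rho_t^*$ is the maximal correlation of $Z_0$ and $Z_t$.*

1. *For $\Lambda>0$, draw $s\in\{0,\dots,N\}$ with probability proportional to $\min\{\ell(Z_T,Z_{s+1}),\Lambda\}$, taking $s=0$ if all weights vanish. Then*
$$\limsup_{T\to\infty}\sup_S|P(\hat p\le\alpha)-\alpha|\le\mathsf P(\ell>\Lambda)+\sqrt{\tau\Lambda/(N+1)} .$$
2. *Suppose $\mathcal I=\mathsf P\log\ell\in(0,\infty)$. Let the data consist of $d$ independent copies of the chain, and let $N=\lfloor e^{dx}\rfloor$ with $x>0$. Let $T\to\infty$ and then $d\to\infty$. The best worst-case coverage over trimming rules tends to $0$ if $x<\mathcal I$, and to $1-\alpha$ if $x>\mathcal I$.*

For $d$ independent Gaussian AR(1) series, the threshold is $(1-\rho^2)^{-d/2}$. Exponential dependence on dimension is thus unavoidable for trimming, even with a known law. The rule in part 1 is a form of importance resampling, and the threshold parallels those of Harsha et al. (2010) and Chatterjee and Diaconis (2018).

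## 4 Conclusion

Without assumptions on the score, the coverage of cyclic conformal inference is governed by a single testing problem: distinguishing a true junction from an independent one. Under (AC), dropping a few old observations makes the seam undetectable while retaining exactness for exchangeable data.

The guarantees are marginal, and the necessity statements concern trimming rules. For pretrained scores with short memory, existing bounds are faster than Theorem 2. We have not optimized the rates, and the default tuning is intended for the limit theorem rather than for small samples.

## A Proof of Theorem 1

We first fix notation used in all the proofs. Let $\phi(w)=P_\theta(p(w)\le\alpha)$. All rotations of $w$ have the same multiset of rotation scores, so a uniformly random rotation has a uniform $p$-value. Hence

$$\sum_{i=0}^{L-1}\phi(\pi_iw)=\alpha L .\tag{2}$$

Let $q_s$ be the conditional probability, given the data, that the rule selects $s$. Then

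$$P(\hat p\le\alpha)=E\sum_sq_s\,\phi(Z_{s+1:T}).$$

Let $r_i(t,c)$ be the conditional probability that Step 2 returns $D=i$ when it starts at $U=t$ and searches for $c$. It is a function of $c$ and $Z_{t-2M+1:t+i}$, this function does not depend on $t$, and $\sum_{i=1}^Mr_i(t,c)=1$. For $s\in I$,

$$q_s=\frac1H\sum_{i=1}^Mr_i(s-i,C_T).\tag{3}$$

Now assume exchangeability and fix $s\in I$. The string $Z_{s+1:T}$ determines $C_T$. Given this string, $Z_{s-i-2M+1:s}$ has the same law as $Z_{1:2M+i}$, because $2M+i<s$. Therefore

$$E[q_s\mid Z_{s+1:T}]=\frac1H\sum_iE[r_i(2M,C_T)\mid Z_{s+1:T}]=\frac1H .$$

By the tower property, $E[q_N\mid Z_{N+1:T}]=1-|I|/H$. Exchangeability and (2) give $E\phi(Z_{s+1:T})=\alpha$ for each $s$. Thus $P(\hat p\le\alpha)=\alpha\sum_sEq_s=\alpha$. ∎

## B Proof of Theorem 2

Discard contexts with $P_c=0$. We show that, up to small errors, the law of the retained series is symmetric under the interchange of two segments.

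**Step 1: Truncating the selection probabilities.** Put

$$r_i'(t,c)=\min\Big\{r_i(t,c),\frac{\mathbf 1\{C_{t+i}=c\}}{MP_c}\Big\},\qquad e(t,c)=1-\sum_ir_i'(t,c)\in[0,1].$$

Write $n=n(t,c)$ and $n'=n(t+M,c)$. Each of the first $\min(n,n')$ matches is selected with probability at least $1/n$. Hence

$$e(t,c)\le1-\frac{\min(n,n')}{\max(n,MP_c)}\le\frac{|n-MP_c|+|n'-MP_c|}{MP_c}.$$

It follows that $\bar e:=\sum_cP_c\,Ee(0,c)\le2\eta$.

Define $g_t=P_{C_t}\sum_ir_i'(t-i,C_t)$. This is a stationary function of $Z_{\le t}$ with values in $[0,1]$. Since $r_i'(-i,c)$ vanishes unless $C_0=c$, stationarity gives $Eg_0=1-\bar e$. For $s\in I$, (3) gives

$$q_s\ge q_s':=\frac1H\sum_ir_i'(s-i,C_T)=\frac{\mathbf 1\{C_s=C_T\}\,g_s}{HP_{C_s}} .\tag{4}$$

All but at most $2M$ values of $U$ satisfy $\{U+1,\dots,U+M\}\subset I$. Thus

$$E\Big[1-\sum_{s\in I}q_s'\Big]\le Ee(U,C_T)+2M/H.$$

Write $U=N-M-t$, with $t$ uniform on $\{0,\dots,H-1\}$. By stationarity, $e(U,C_T)$ has the law of $e(-M,C_{t+T-N})$. This is a fixed $[0,1]$-valued function of $(Z_{\le0},Z_{>t})$, and its $\mathsf Q$-mean is $\bar e$. Consequently $Ee(U,C_T)\le\bar e+\bar\beta(H)$.

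For a string $w$ of length $L$, let $G(c,w)=E[g_0\mid C_0=c,Z_{1:L}=w]\in[0,1]$. Set $G_j=G(C_j,Z_{j+1:T})$, so that $EG_j=1-\bar e$. Using $H\ge N/2$, we obtain

$$E\Big[1-G_j\sum_{s\in I}q_s'\Big]\le\delta:=4\eta+\bar\beta(H)+4M/N .\tag{5}$$

**Step 2: An exact symmetry.** Let $J=\{N+k,\dots,T-k\}$. For $j\in J$, let $E^j$ denote expectation under $\mathsf P^\kappa$ shifted to time $j$. Under this law $Z_{\le j}$ has its true distribution, and $Z_{>j}$ is drawn given $C_j$ alone. For $[0,1]$-valued functions, $E^j$ and $E$ differ by at most $\gamma$.

Define the measures $\Gamma_c^L(dw)=G(c,w)\,P(Z_{1:L}\in dw\mid C_0=c)$. Fix $s\in I$, and put $u=Z_{s+1:j}$ and $v=Z_{j+1:T}$. Both strings have length at least $k$. Hence $C_j=\kappa(u)$ and $C_T=\kappa(v)$, where $\kappa$ is applied to the last $k$ entries.

Insert (4), integrate over $v$, and then condition on $(C_s,u)$. For bounded measurable $F$, this gives

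$$
E^j[q_s'G_jF(u,v)]=\frac1H\sum_{c,c'}\iint\mathbf 1\{\kappa(v)=c,\ \kappa(u)=c'\}\,F(u,v)\,\Gamma_c^{j-s}(du)\,\Gamma_{c'}^{T-j}(dv).
$$

Let $A_{s,j}$ be this quantity for $F(u,v)=\phi(uv)$, and $B_{s,j}$ for $F(u,v)=\phi(vu)$. Interchanging $(u,c)$ with $(v,c')$ shows that

$$A_{s,j}=B_{s,T+s-j}\quad\text{whenever } j,\ T+s-j\in J.\tag{6}$$

**Step 3: Averaging over rotations.** Let $J_0=\{N+k,\dots,T-N-k\}$, so that $|J_0|\ge T-3N$. For each $s\in I$, the map $j\mapsto T+s-j$ sends $J_0$ injectively into $J$. By (6),

$$\sum_{j\in J_0}\sum_{s\in I}A_{s,j}\le\sum_{j\in J}\sum_{s\in I}B_{s,j}.$$

We have $q_s'G_j\le q_s$ and $\sum_sq_s=1$. Replacing $E^j$ by $E$ therefore changes each inner sum by at most $\gamma$.

By (5), each inner sum on the left is at least $P(\hat p\le\alpha)-\delta-\gamma$. By (2), the right side is at most

$$E\sum_{s\in I}q_s\sum_{j\in J}\phi(\pi_{j-s}Z_{s+1:T})+T\gamma\le T(\alpha+\gamma).$$

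Hence $P(\hat p\le\alpha)\le\alpha+2\gamma+\delta+3N/T$. The function $1-\phi$ satisfies (2) with $1-\alpha$ in place of $\alpha$. The same argument applied to it gives the lower bound. ∎

## C Proof of Lemma 1

**First claim.** Since $\eta\le2$, we may assume $h\le M$. Let $\xi_t\in\mathbb R^{\mathcal A}$ be the indicator vector of $C_t$ minus $(P_c)_c$. Define

$$\bar\xi_t=\frac1h\sum_{i=0}^{h-1}\xi_{t+i},\qquad \mu_t=E[\bar\xi_t\mid Z_{\le t-k}],\qquad \Delta_t=\bar\xi_t-\mu_t .$$

Telescoping gives $\|\sum_{t=1}^M(\xi_t-\bar\xi_t)\|_1\le h$. The context $C_{t+i}$ is $\kappa$ of the first $k$ entries of $Z_{>t-k+i}$, so $E\|\mu_t\|_1\le2\bar\beta(h)$.

Each $\Delta_t$ is a probability vector minus its conditional mean, so $E\|\Delta_t\|_2^2\le1$. Moreover, $\Delta_t$ and $\Delta_{t'}$ are orthogonal when $|t-t'|\ge h+k$. By Cauchy–Schwarz,

$$\eta\le2\bar\beta(h)+h/M+\sqrt{2|\mathcal A|(h+k)/M},$$

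which implies the claim.

**Second claim.** Let $\ell=d\mathsf P/d\mathsf Q$. The map that fixes the past and shifts the future preserves $\mathsf Q$. By ergodicity and Fubini's theorem, its invariant functions depend only on the past.

Let $\mathcal L$ be its transfer operator, so that $\mathsf P_t$ has density $\mathcal L^t\ell$. On $L^2(\mathsf Q)$, $\mathcal L$ is the adjoint of the composition isometry and has the same fixed vectors. It is also a contraction on $L^1(\mathsf Q)$. The mean ergodic theorem and the density of $L^2$ in $L^1$ give

$$\frac1h\sum_{t=0}^{h-1}\mathcal L^t\ell\to E_{\mathsf Q}[\ell\mid Z_{\le0}]=1\quad\text{in }L^1(\mathsf Q).$$

Thus $\bar\beta(h)\to0$.

The density of $\mathsf P^\kappa$ is $E_{\mathsf Q}[\ell\mid C_0,Z_{>0}]$. Along $\kappa_k$, these $\sigma$-fields increase to the full $\sigma$-field. Martingale convergence gives $\gamma\to0$.

**Third claim.** Suppose $\mathsf Q(A)=0$. For a string $z$ of length $t\ge0$, let $\omega_z(y)=P(Z_{1:t}=z\mid Z_{>t}=y)$. Define the countable union

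$$A'=\bigcup_z\{(x,y):(x,zy)\in A,\ \omega_z(y)>0\}.$$

For every $t$ we have $\mathsf Q(A)=\sum_{|z|=t}\int\mathbf 1_A(x,zy)\,\omega_z(y)\,d\mathsf Q$. Hence $\mathsf Q(A')=0$. Also $\mathsf P(A)\le\mathsf P_t(A')$ for every $t$. Averaging over $t<h$ gives $\mathsf P(A)\le\bar\beta(h)\to0$. ∎

## D Proof of Theorem 3

**(1) implies (2).** Under the default tuning, $k,M,H\to\infty$, while $M/N\to0$ and $N/T\to0$. For fixed $h$, also $|\mathcal A_k|(h+k)/M\to0$. Apply Theorem 2 and Lemma 1, and then let $h\to\infty$.

**(2) implies (3).** This is immediate.

**(3) implies (1).** Call a function $F(x,y)$ of a past and a future *elementary* if, for some $m$, it is a finite linear combination of products $\mathbf 1_B(x_{-m+1:0})\mathbf 1_{B'}(y_{1:m})$. Sets with elementary indicators form a generating algebra. They therefore approximate every measurable set in $\mathsf P+\mathsf Q$, and elementary functions are dense in $L^1(\mathsf P+\mathsf Q)$.

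For strings $u,v$ of length at least $m$, write $F(u|v)$ for the value of $F$ on the end of $u$ and the start of $v$. Thus $F(w|w)$ evaluates $F$ at the seam of $w$. If $w=Z_{s+1:T}$ and $m\le i\le T-s-m$, then

$$F(\pi_iw|\pi_iw)=F(Z_{\le s+i},Z_{>s+i}).\tag{7}$$

By ergodicity, for fixed $s$,

$$EF(Z_{s+1:T}|Z_{s+1:T})\to\mathsf QF\quad\text{in the Cesàro sense in }T.\tag{8}$$

Suppose $\mathsf Q(A)=0<\mathsf P(A)$, and fix $0<\sigma<\min\{\mathsf P(A),1-\alpha\}$. For each $N$, choose an elementary indicator $F$ with $\mathsf PF>\sigma$ and $(N+1)\mathsf QF<1/N$. Use the score $S(w)=1-F(w|w)$, and consider two events.

- For every $s\le N$, at most a fraction $1-\sigma$ of the rotations of $Z_{s+1:T}$ have score $1$. By (7) and the ergodic theorem, this event has probability tending to one.
- For every $s\le N$, $S(Z_{s+1:T})=1$. By (8) and a union bound, this event has probability above $1-1/N$ for infinitely many $T$.

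On their intersection, every rule with budget $N$ has $\hat p\le(1-\sigma)\theta$. We can therefore choose an increasing sequence $T^{(N)}$ such that, at $T=T^{(N)}$, every such rule satisfies

$$P(\hat p\le\alpha)\ge(1-2/N)\,\frac{\alpha}{1-\sigma}.$$

The budgets $N_T=\max\{N:T^{(N)}\le T\}$ tend to infinity and contradict (3). ∎

## E Proof of Theorem 4

Strong mixing has two consequences for elementary $F$. First, (8) holds as an ordinary limit. Second, the covariances of the sequence $F(Z_{\le j},Z_{>j})$ tend to zero. Its average over any deterministic index set $J$ therefore tends to $\mathsf PF$ in $L^2$ as $|J|\to\infty$. We treat the overlapping scheme as the case $b=1$.

**Step 1: Upper bounds on coverage.** Fix $\varepsilon>0$. Approximate a nearly optimal test by an elementary one, and scale it down slightly to restore its level. This gives a finite partition into elementary sets, and a test constant on its cells, with level at most $\alpha$ and type II error at most $f(\alpha)+\varepsilon$.

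On a cell $A$, set $\chi=\mathsf Q(A)/(\mathsf P(A)+\mathsf Q(A))$ if $\mathsf P(A)>0$, and $\chi=1$ otherwise. Define

$$\psi^*(x)=P_\theta\{\mathsf P(\chi>x)+\theta\,\mathsf P(\chi=x)\le\alpha\}.$$

Then $\psi^*(\chi)$ is the Neyman–Pearson test on the partition, so $\mathsf Q(1-\psi^*(\chi))\le f(\alpha)+\varepsilon$.

Take $S(w)=\chi(w|w)$. By (7), the empirical law of the rotation scores converges in probability to the $\mathsf P$-law of $\chi$. Each value $x$ of $\chi$ has $\mathsf P(\chi=x)>0$ or $\mathsf P(\chi\ge x)=0<\alpha$. In either case the rejection probability is continuous in that empirical law at the limit. Thus, for fixed $s$,

$$\phi(Z_{s+1:T})-\psi^*(S(Z_{s+1:T}))\to0\quad\text{in probability}.$$

Every rule with budget $N$ has coverage at most $\sum_{s=0}^NE[1-\phi(Z_{s+1:T})]$. By (8), the limit of this sum is at most $(N+1)(f(\alpha)+\varepsilon)$. This proves part 2. With $N=0$, it also proves the upper bound in part 1 for every block length.

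**Step 2: Lower bound on coverage.** If $\mathsf P$ and $\mathsf Q$ are singular, then $f=0$ and there is nothing to prove. Otherwise let $\zeta=d\mathsf Q/d\mathsf P$, with $\zeta=\infty$ on a $\mathsf P$-null set carrying the singular part of $\mathsf Q$. Put

$$A=\zeta\,\mathbf 1\{\zeta\le\Lambda\},\qquad B=\mathbf 1\{\zeta\le\Lambda\}.$$

Then $A\,d\mathsf P=B\,d\mathsf Q$, and $\mathsf PA=\mathsf QB>0$ for large $\Lambda$. Choose elementary $A'\in[0,\Lambda]$ and $B'\in[0,1]$, with a common $m$, such that $\mathsf P|A-A'|+\mathsf Q|B-B'|\le\varepsilon$.

Let $J$ be the set of multiples of $b$ in $[m,T-m]$. It is invariant under $j\mapsto T-j$, and $|J|/K\to1$. For $j\in J$, put $u=Z_{1:j}$, $v=Z_{j+1:T}$, $A_j'=A'(u|v)$ and $B_0'=B'(v|u)$. The last quantity does not depend on $j$. For every $[0,1]$-valued $F$,

$$\big|E[F(u,v)A_j'B_0']-E_\otimes[F(u,v)B'(u|v)B'(v|u)]\big|\le\varepsilon,$$

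where $u$ and $v$ are independent under $E_\otimes$. The second expectation for $F=\phi(uv)$ at $j$ equals that for $F=\phi(vu)$ at $T-j$. Summing over $J$,

$$E\Big[\phi(Z_{1:T})B_0'\,\frac1K\sum_{j\in J}A_j'\Big]\le E\Big[B_0'\,\frac1K\sum_{j\in J}\phi(\pi_jZ_{1:T})A_j'\Big]+2\varepsilon .$$

For any $\lambda\ge0$, the analogue of (2) for the $K$ block rotations gives

$$\frac1K\sum_{j\in J}\phi(\pi_jZ_{1:T})A_j'\le\lambda\alpha+\frac1K\sum_{j\in J}(A_j'-\lambda)_+ .$$

Letting $T\to\infty$, we obtain

$$\mathsf PA'\cdot\limsup_T\sup_SE[\phi(Z_{1:T})B_0']\le\mathsf QB'\cdot\big(\lambda\alpha+\mathsf P(A'-\lambda)_+\big)+2\varepsilon .$$

Also $E\phi\le E[\phi B_0']+1-EB_0'$. Let $\varepsilon\to0$ and then $\Lambda\to\infty$ to get

$$\limsup_T\sup_SP(\hat p\le\alpha)\le\lambda\alpha+\mathsf P(\zeta-\lambda)_++\mathsf Q(\zeta=\infty).$$

When $\lambda$ is the threshold of the Neyman–Pearson test of size $\alpha$, the right side is the power of that test, namely $1-f(\alpha)$. ∎

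## F Proof of Theorem 5

**First claim.** Put $\ell_\Lambda=\min(\ell,\Lambda)$ and $a=\min(1,\Lambda/\ell)$, so that $a\ell=\ell_\Lambda$. Since $\rho_t^*\to0$, the powers of the adjoint transition operator converge to the mean in $L^2$, and hence strongly in $L^1$. Applying them to $\ell(x,\cdot)$ shows that $Z_T$ and $Z_{1:N+1}$ become independent in total variation as $T\to\infty$.

For $w=Z_{1:L}$, let $a_i=a(w_i,w_{i+1})$ with indices modulo $L$, and let $\bar a=L^{-1}\sum_{i=0}^{L-1}a_i$. Multiply the law of $w$ by $\ell(w_L,w_1)$. The resulting measure $\nu$ has density $\prod_{i=0}^{L-1}\ell(w_i,w_{i+1})$ relative to the product of stationary laws, so it is invariant under rotations. By (2),

$$E[\ell_\Lambda(w_L,w_1)\phi(w)\bar a]=\int\bar a\,\frac1L\sum_ia_i\phi(\pi_iw)\,d\nu\le\alpha\int\bar a\,d\nu=\alpha E\ell_\Lambda(w_L,w_1).$$

As $L\to\infty$, $\bar a\to\mathsf Pa=\mathsf Q\ell_\Lambda>0$ in probability, and $E\ell_\Lambda(w_L,w_1)\to\mathsf Q\ell_\Lambda$. Hence

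$$\limsup_L\sup_SE[\ell_\Lambda(w_L,w_1)\phi(w)]\le\alpha .\tag{9}$$

Let $V_s=\ell_\Lambda(Z_T,Z_{s+1})$ and $\bar V=(N+1)^{-1}\sum_{s=0}^NV_s$. Since $\sum_s(q_s-V_s/(N+1))_+=(1-\bar V)_+$,

$$P(\hat p\le\alpha)\le\frac1{N+1}\sum_{s=0}^NE[V_s\,\phi(Z_{s+1:T})]+E(1-\bar V)_+ .$$

By (9), the first term has limit superior at most $\alpha$, uniformly in $S$.

In the limit of the second term, $Z_T$ may be replaced by an independent stationary draw $X$. Then $E[\bar V\mid X]\le1$ and $1-E\bar V\le\mathsf P(\ell>\Lambda)$. Moreover,

$$E\,\mathrm{Var}(\bar V\mid X)\le\frac{\tau\,\mathsf Q\ell_\Lambda^2}{N+1}\le\frac{\tau\Lambda}{N+1}.$$

This gives the upper bound on $P(\hat p\le\alpha)$. Replacing $\phi$ by $1-\phi$ gives the lower bound.

**Second claim.** The maximal correlation of a product of independent pairs is the largest of the individual maximal correlations (Witsenhausen, 1975). The panel therefore has the same $\tau$ as one chain. By the law of large numbers, its density $\ell_d$ satisfies $d^{-1}\log\ell_d\to\mathcal I$ in $\mathsf P$-probability. Take $\Lambda=e^{d(x+\mathcal I)/2}$.

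If $x>\mathcal I$, both terms in the first claim tend to zero. No rule has worst-case coverage above $1-\alpha$, as a constant score shows.

If $x<\mathcal I$, the test $\mathbf 1\{\ell_d\le\Lambda\}$ has level at most $\alpha$ for large $d$. Thus $f(\alpha)\le\mathsf Q(\ell_d>\Lambda)\le1/\Lambda$. Theorem 4 then bounds the limiting coverage by $(N+1)/\Lambda$, which tends to zero. ∎
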